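\documentclass[12pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{How Well Do Convex Sets Distinguish\\ Log-concave Distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much of the total variation distance between two log-concave distributions on $\R^d$ is visible to convex sets. If the distance is $\eps\le 1/2$, then the probabilities of some convex set differ by $\Omega(\eps^2/\sqrt d)$. We show that this is optimal up to a universal constant, for every such $\eps$ and every $d\ge 7$, even when one of the distributions is the standard Gaussian. We also find the exact order for $\eps$ close to $1$. In particular, a log-concave distribution can share only $e^{-\Omega(\sqrt d)}$ of its mass with the Gaussian and still agree with it to within $0.01$ on every convex set.

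We further show that $\Theta(\sqrt d/\eps)$ convex shells are necessary and sufficient to witness the total variation distance up to an additive $\eps$. The hard instances are explicit. Their analysis rests on a second-order analogue of Ball's reverse isoperimetric inequality: the total mean curvature of a convex polytope under the Gaussian measure is $O(\sqrt d)$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The total variation distance between two distributions is the largest difference between the probabilities that they assign to a set. The probabilities of all sets cannot be estimated at once from samples. A standard way to learn a structured distribution is therefore to find a simple family of sets that nearly attains this maximum for every pair of distributions in the class, and to fit the data on that family alone~\cite{DL01,CDSS14}.

For log-concave distributions on the line, unions of $\tilde O(\eps^{-1/2})$ intervals attain the maximum up to an additive $\eps$~\cite{CDSS14}. Diakonikolas, Kane and Stewart~\cite{DKS17} obtained the first sample complexity bound for log-concave distributions in every dimension by constructing such a family in $\R^d$. Each of their sets is a Boolean combination of $O((d/\eps)\log(d/\eps))$ convex polytopes, which approximate superlevel sets of the two densities.

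It is not clear from that construction that many convex sets are needed. For uniform distributions on two convex bodies, a single convex set attains the total variation distance exactly, namely the body of smaller volume. Moreover, convex sets form a very rich family in high dimension, and most of them have nothing to do with the level sets of the densities. One might hope that a well-chosen convex set, or a few of them, would do much better.

The power of a single convex set is also of interest in itself. The largest difference over convex sets, known as the \emph{convex distance}, is the usual metric in the multivariate central limit theorem~\cite{Bentkus03}. It is also the quantity that controls the log-concave maximum likelihood estimator in the analyses of~\cite{SD10,CDSS18,KDR19}.

\subsection{Our Results and Comparison to Prior Work}

We ask the following question:
\begin{center}
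\emph{If two log-concave densities on $\R^d$ are $\eps$-far in total variation distance,\\ how well does the best convex set distinguish them,\\ and how many convex sets does it take to see the whole distance?}
\end{center}

\noindent\textbf{Notation and Definitions.}
Let $\F_d$ be the set of probability densities $e^{-\phi}$ on $\R^d$ with $\phi:\R^d\to(-\infty,\infty]$ convex and lower semi-continuous. Let $\gamma_d$ be the standard Gaussian density. We write $f(A)=\int_A f$ and, for a family $\mathcal A$ of measurable sets,
$$\|f-g\|_{\mathcal A}=\sup_{A\in\mathcal A}|f(A)-g(A)|.$$
The family of all measurable sets gives the total variation distance $\dtv(f,g)$.

\begin{definition}
Let $\K$ be the family of convex subsets of $\R^d$. A \emph{convex shell} is a set $K\setminus K'$ with $K'\subseteq K$ both convex. Let $\Sh_k$ be the family of disjoint unions of at most $k$ convex shells, and let $\B_k$ be the family of all Boolean combinations of $k$ convex sets.
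\end{definition}

On the line, $\Sh_k$ lies between the unions of $k$ intervals and the unions of $2k$ intervals. Our main result answers the first half of the question over the whole range of $\eps$.

\begin{theorem}[Main Result]\label{thm:main}
For every $d\ge 7$ and every $\eps\in(0,1)$,
$$\inf_{\substack{f,g\in\F_d\\ \dtv(f,g)\ge\eps}}\|f-g\|_{\K}
=\Theta\left(\min\left\{1,\ \frac{1}{\sqrt d}\log\frac{1}{1-\eps^2}\right\}\right),$$
where the implied constants are universal. In particular, the infimum is $\Theta(\eps^2/\sqrt d)$ for $\eps\le 1/2$. The lower bound holds for all $d\ge1$. The upper bound holds even if we require that $f=\gamma_d$ and $\frac12 I\preceq-\nabla^2\log g\preceq\frac32 I$.
\end{theorem}

The lower bound is attained by a superlevel set of $f$ or of $g$. Thus, in the worst case, arbitrary convex sets improve on superlevel sets by only a constant factor. Taking $1-\eps^2=e^{-c\sqrt d}$, for a small constant $c>0$, gives the nearly singular pair described in the abstract.

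Our second theorem answers the second half of the question.

\begin{theorem}\label{thm:shells}
Let $d\ge7$ and $0<\eps\le1/4$. The smallest $k$ such that
$$\dtv(f,g)\le\|f-g\|_{\Sh_k}+\eps\qquad\text{for all } f,g\in\F_d$$
is $\Theta(\sqrt d/\eps)$. If $\Sh_k$ is replaced by $\B_k$, then $k=\Omega(d^{1/4}/\sqrt\eps)$ is still necessary. The implied constants are universal.
\end{theorem}

The closest earlier result is the construction of~\cite{DKS17}. With exact superlevel sets in place of polytopes, it shows that $O((d/\eps)\log(d/\eps))$ shells suffice, and hence that some convex set has advantage $\Omega(\eps^2/(d\log(d/\eps)))$. Our positive results refine this level-set argument, and their proofs are short. The main contribution is the matching construction. We know of no earlier example showing that the advantage must decay with $d$, or that it can be as small as $O(\eps^2)$.

Some restriction on $d$ is necessary: by the univariate result quoted above, the advantage is $\tilde\Omega(\eps^{3/2})$ when $d=1$. We do not determine the order for $2\le d\le6$.

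The dependence on $d$ in our construction comes from a geometric inequality. A \emph{polytope} is a bounded intersection of finitely many closed halfspaces. A \emph{ridge} of a full-dimensional polytope $P\subseteq\R^d$ is a face $F$ of dimension $d-2$. Its \emph{exterior angle} $\alpha_F$ is the angle between the outer normals of the two facets that contain it. For a weight $\mu\ge0$, the \emph{total mean curvature} of $P$ is
$$M_\mu(P)=\sum_{\text{ridges }F}\alpha_F\int_F\mu ,$$
where the integral is with respect to $(d-2)$-dimensional volume. We set $M_\mu(P)=0$ if $P$ has empty interior. This is the polyhedral form of $\int_{\partial P}H\mu$, where $H$ is the sum of the principal curvatures.

\begin{theorem}\label{thm:curv}
Let $d\ge2$, and let $\mu=e^{-\phi}$, where $\phi:\R^d\to\R$ is smooth and $\|\nabla^2\phi\|_{\mathrm{op}}\le2$ everywhere. Then every polytope $P\subseteq\R^d$ satisfies
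$$M_\mu(P)\le 40\int_{\R^d}\big(\mu+3|\nabla\mu|+|\Delta\mu|\big).$$
In particular, $M_{\gamma_d}(P)\le220\sqrt d$.
\end{theorem}

Polytopes approximating the ball of radius $\sqrt d$ show that the order $\sqrt d$ is optimal.

\medskip
\noindent\textbf{Remark.}
Consider a learner that sees its target $f\in\F_d$ only through estimates of $f(K)$, for convex $K$, with additive error $\tau$. By Theorem~\ref{thm:main}, if $\tau\le c\eps^2/\sqrt d$, then every log-concave density consistent with the estimates for all $K$ is $\eps$-close to $f$. If $\tau\ge C\eps^2/\sqrt d$, with $d\ge7$ and $\eps\le1/4$, then two densities at distance $3\eps$ or more admit the same estimates, so no number of them guarantees error $\eps$. In particular, an analysis that controls only the convex distance must lose a square root in passing to total variation.

\subsection{Related Work}

Minimum distance estimation over a family of sets is treated in the book of Devroye and Lugosi~\cite{DL01}. After~\cite{DKS17}, Kur, Dagan and Rakhlin~\cite{KDR19} determined the sample complexity of learning $\F_d$ in total variation distance for fixed $d$, up to logarithmic factors. The idea of writing a log-likelihood ratio as an integral of indicators of convex level sets, which we use in Proposition~\ref{prop:positive}, appears in~\cite{SD10,CDSS18,KDR19}.

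Meckes and Meckes~\cite{MM14} compare total variation with the bounded Lipschitz and Wasserstein distances on log-concave measures. Gerber, Jiang, Polyanskiy and Sun~\cite{GJPS23} compare it with halfspace discrepancy for smooth densities and Gaussian mixtures. Perturbing a strongly log-concave density by small oscillations is a standard source of lower bounds. Recently, Shi, Wang and Ma~\cite{SWM26} used it on the line to show that no family of finite VC dimension contains the optimal tests for all log-concave pairs. Our task is to arrange the oscillations so that no convex set correlates with them.

Ball~\cite{Ball93} proved that the Gaussian surface area of a convex set is $O(d^{1/4})$, and Nazarov~\cite{Nazarov03} showed that this is tight. The integration along outer normal rays in our proof of Theorem~\ref{thm:curv} follows Nazarov's proof of the upper bound. The use of vector fields that depend on both a point and a normal direction, in Lemma~\ref{lem:block}, is an elementary instance of the normal cycle method~\cite{Zahle86}.

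\subsection{Technical Overview}

For the positive results, recall that $\log f(X)$ has variance at most $d$ when $X\sim f\in\F_d$. Hence $O(\sqrt d/\eps)$ well-placed levels locate $\log f$ to within $\eps$ on average. The points at which one of these levels separates $f$ from $g$ form a union of nested convex shells.

For the construction, we split the coordinates into $m=\Theta(d)$ blocks of constant size. In each block we add to the Gaussian density an oscillation of wavelength $\delta$ and amplitude of order $\delta^2$, which is as large as log-concavity allows. The product density is at distance about $\eps=\delta^2\sqrt m$ from the Gaussian, as long as this is at most $1$.

We must then bound the effect of the oscillations on a convex set. One integration by parts bounds it in terms of surface area. Even with Ball's theorem this gives only $O(\eps^{3/2})$, which has the wrong exponent and does not decay with $d$. The main step is a \emph{second} integration by parts, carried out inside each facet. This is impossible for a plane wave, which is constant on some hyperplanes. It becomes possible when the oscillation averages out quickly on \emph{every} hyperplane, and we ensure this by using tensor products of Rudin--Shapiro signs. The resulting boundary terms from two adjacent facets cancel up to the angle between them. So, apart from a negligible error, the effect of one block is $O(\delta^4)$ times the total mean curvature of a slice.

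A slice can have constant curvature, so bounding the blocks separately would give $O(m\delta^4)=O(\eps^2)$. However, the curvatures of the slices in orthogonal blocks add up to at most the curvature of the whole set. By Theorem~\ref{thm:curv} this is $O(\sqrt d)$, and we obtain $O(\delta^4\sqrt d)=O(\eps^2/\sqrt d)$. The argument never sees faces of codimension three. For this reason, a Boolean combination of $k$ convex sets costs only a factor of $k^2$.

\subsection{Organization}

Section~\ref{sec:prelims} states two known facts. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:shells} using Theorem~\ref{thm:curv}, which is proved in Section~\ref{sec:curv}. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelims}

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

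\medskip
\noindent\textbf{Variance of the Log-density.}
The following bound is due to Nguyen and to Wang. It sharpens a result of Bobkov and Madiman~\cite{BM11}.

\begin{theorem}[see~\cite{FMW16}]\label{thm:varent}
If $f\in\F_d$ and $X$ has density $f$, then $\mathrm{Var}[\log f(X)]\le d$.
\end{theorem}

\noindent\textbf{Rudin--Shapiro Signs.}
We need a sequence of signs with small exponential sums on every interval.

\begin{lemma}[Rudin and Shapiro, see~\cite{Rudin59}]\label{lem:rs}
There are signs $\sigma_0,\sigma_1,\ldots\in\{\pm1\}$ such that $|\sum_{j\in I}\sigma_je^{ijt}|\le10\sqrt{|I|}$ for every finite interval $I$ of non-negative integers and every $t\in\R$.
\end{lemma}

\begin{proof}
We recall the standard argument. Let $A_0=B_0=1$, $A_{l+1}=A_l+z^{2^l}B_l$ and $B_{l+1}=A_l-z^{2^l}B_l$. Let $\sigma_j$ be the coefficient of $z^j$ in $A_l$, for any $l$ with $2^l>j$. The parallelogram law gives $|A_l|^2+|B_l|^2=2^{l+1}$ on the unit circle. On a dyadic interval of length $2^l$, the signs are the coefficients of $\pm A_l$ or $\pm B_l$. Split $I$ into dyadic intervals, at most two of each length, and sum the geometric series.
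\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:shells}}\label{sec:main}

Both theorems follow from the next two propositions.

\begin{proposition}\label{prop:positive}
Let $d\ge1$ and $f,g\in\F_d$.
\begin{itemize}
\item[(i)] We have $\dtv(f,g)^2\le38\sqrt d\,\|f-g\|_\K$.
\item[(ii)] If $\dtv(f,g)\ge1-e^{-s}$ with $s\ge4$, then $\|f-g\|_\K\ge c\min\{1,s/\sqrt d\}$.
\item[(iii)] For every $k\ge1$, we have $\dtv(f,g)\le\|f-g\|_{\Sh_k}+19\sqrt d/k$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $f=e^{-\phi}$ and $g=e^{-\psi}$, and let $t_0=\int\phi f$. Define
$$\omega(t)=\arctan\frac{t-t_0}{\sqrt d},\qquad \omega(\infty)=\frac\pi2 .$$
Since $1/\omega'(t)=\sqrt d\,(1+(t-t_0)^2/d)$, Theorem~\ref{thm:varent} gives
\begin{equation}\label{eq:weight}
\int_{\{f>0\}}\frac{f}{\omega'(\phi)}\le2\sqrt d .
\end{equation}
We also have $\omega'(t+h)\ge\omega'(t)/3$ for $0\le h\le1$. Therefore, wherever $f>g$,
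\begin{equation}\label{eq:pointwise}
\omega(\psi)-\omega(\phi)\ \ge\ \frac{\omega'(\phi)}{3}\min\{1,\psi-\phi\}\ \ge\ \frac{\omega'(\phi)}{3}\cdot\frac{f-g}{f}.
\end{equation}
The sets $F_t=\{\phi\le t\}$ and $G_t=\{\psi\le t\}$ are convex, and $\omega(\psi)-\omega(\phi)=\int_\R\omega'(t)(\one_{F_t}-\one_{G_t})\,dt$. Hence
\begin{equation}\label{eq:levels}
\int(f-g)\big(\omega(\psi)-\omega(\phi)\big)\le2\pi\|f-g\|_\K .
\end{equation}
The integrand on the left is non-negative everywhere.

For (i), the Cauchy--Schwarz inequality and (\ref{eq:weight})--(\ref{eq:levels}) give
$$\dtv(f,g)^2\le\int_{\{f>g\}}\frac{f}{\omega'(\phi)}\cdot\int_{\{f>g\}}\omega'(\phi)\frac{(f-g)^2}{f}\le2\sqrt d\cdot6\pi\|f-g\|_\K .$$

For (ii), note that $f\le e^{s/2}\min\{f,g\}$ on the set $\{\psi\le\phi+s/2\}$. Since $\int\min\{f,g\}\le e^{-s}$, this set has $f$-measure at most $e^{-s/2}\le1/4$. By Chebyshev's inequality, the set $\{|\phi-t_0|>2\sqrt d\}$ also has $f$-measure at most $1/4$. Outside these two sets, $f-g\ge f/2$ and
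$$\omega(\psi)-\omega(\phi)\ge\frac{\min\{s/2,\sqrt d\}}{10\sqrt d}.$$
Now apply (\ref{eq:levels}).

For (iii), define $t_1<\dots<t_{k+1}=\infty$ by $\omega(t_j)=-\pi/2+j\pi/(k+1)$, and let
$$A=\bigcup_{j=1}^k\big(F_{t_j}\cap G_{t_{j+1}}\big)\setminus\big(F_{t_j}\cap G_{t_j}\big),$$
where $G_\infty=\R^d$. The shells are disjoint, so $A\in\Sh_k$. A point lies in $A$ exactly when $\phi\le t_j<\psi$ for some $1\le j\le k$. Thus $A\subseteq\{f>g\}$, and $\omega(\psi)-\omega(\phi)\le\pi/(k+1)$ on $\{f>g\}\setminus A$. By (\ref{eq:pointwise}) and (\ref{eq:weight}),
$$\dtv(f,g)-\big(f(A)-g(A)\big)=\int_{\{f>g\}\setminus A}(f-g)\le\frac{3\pi}{k+1}\cdot2\sqrt d\le\frac{19\sqrt d}{k},$$
as required.
\end{proof}

\begin{proposition}\label{prop:hard}
For every $d\ge7$ and $\eps\in(0,1)$ there is a smooth $g\in\F_d$ with $\frac12I\preceq-\nabla^2\log g\preceq\frac32I$ and $\dtv(g,\gamma_d)\ge\eps$ such that, for all $k\ge1$,
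$$\|g-\gamma_d\|_{\B_k}\le\frac{Ck^2}{\sqrt d}\log\frac1{1-\eps^2}.$$
\end{proposition}

We first deduce the theorems. The upper bound in Theorem~\ref{thm:main} is Proposition~\ref{prop:hard} with $k=1$. For the lower bound, use Proposition~\ref{prop:positive}(i) when $\eps\le1-e^{-4}$, in which case $\log\frac1{1-\eps^2}\le C\eps^2$. Otherwise, use part (ii) with $s=\log\frac1{1-\eps}\ge\log\frac1{1-\eps^2}$.

In Theorem~\ref{thm:shells}, the value $k=\lceil19\sqrt d/\eps\rceil$ suffices by part (iii). Conversely, let $g$ be given by Proposition~\ref{prop:hard} with $2\eps$ in place of $\eps$. Then
$$\|g-\gamma_d\|_{\Sh_k}\le2k\|g-\gamma_d\|_\K\le\frac{Ck\eps^2}{\sqrt d}
\qquad\text{and}\qquad
\|g-\gamma_d\|_{\B_k}\le\frac{Ck^2\eps^2}{\sqrt d}.$$
The inequality in the theorem forces the relevant norm to be at least $\eps$, which gives both lower bounds on $k$. It remains to prove Proposition~\ref{prop:hard}.

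\medskip
\noindent\textbf{\emph{Proof Overview:}}
There are three steps. First, in a constant dimension, we construct an oscillating function whose integral over a polytope is controlled by the curvature of the polytope (Lemma~\ref{lem:block}). Second, we use this function to perturb each block of a Gaussian, and we show that Boolean combinations of convex sets barely detect the change (Lemma~\ref{lem:fool}). Third, we check that the perturbed density is far from the Gaussian (Lemma~\ref{lem:far}).

\medskip
\noindent\textbf{\emph{Proof of Proposition~\ref{prop:hard}:}}
Let $b=\min\{d,12\}$ be the block size, and let $p=b/2-1$. Since $d\ge7$, we have $p\ge5/2$. Let $N$ be a positive integer, to be chosen at the end, and let $\delta=1/N$. For a smooth function $\beta$ with compact support in $(0,1)^b$, define
$$V_\beta(x)=\sum_{z\in\{0,\dots,N-1\}^b}\sigma_{z_1}\cdots\sigma_{z_b}\,\beta(Nx-z),\qquad x\in\R^b,$$
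with the signs of Lemma~\ref{lem:rs}. The summands have disjoint supports inside $[0,1]^b$, and $\partial_iV_\beta=N\,V_{\partial_i\beta}$. For each of the six possible values of $b$, fix one non-zero such function $\beta_0$, and set
$$V=V_{\beta_0},\qquad u=\delta\,\partial_1V=V_{\partial_1\beta_0}.$$
Then
\begin{equation}\label{eq:u}
\int u=0,\qquad \int u^2=\int(\partial_1\beta_0)^2>0,\qquad |u|+\delta|\nabla u|+\delta^2\|\nabla^2u\|_{\mathrm{op}}\le C .
\end{equation}

Call polytopes $P_1,\dots,P_k\subseteq\R^b$ \emph{generic} if each is given by a list of halfspaces, and any three normals in the combined list are linearly independent. Let $Q=[-1,2]^b$, and write $M_Q$ for $M_{\one_Q}$.

\begin{lemma}\label{lem:block}
Let $A$ be a Boolean combination of generic polytopes $P_1,\dots,P_k\subseteq\R^b$. Then
$$\Big|\int_Au\Big|\le C\delta^2\sum_{1\le i\le j\le k}M_Q(P_i\cap P_j)+Ck\delta^{1+p}.$$
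\end{lemma}

\begin{proof}
We begin by showing that $V_\beta$ averages out on every hyperplane.

\begin{claim}\label{claim:flat}
Let $a$ be a smooth function supported in the unit ball of $\R^b$. For every $x\in\R^b$, every unit vector $n$ and every $R>0$,
$$\Big|\int_{n^\perp}V_\beta(x+Ry)\,a(y)\,dy\Big|\le C_{\beta,a}\min\{1,(NR)^{-p}\},$$
where $C_{\beta,a}$ depends only on $\beta$ and $a$.
\end{claim}

\begin{proof}
Let $L=NR$. The case $L\le1$ follows from $|V_\beta|\le\sup|\beta|$, so assume that $L>1$. Define
$$w(z)=\int_{n^\perp}\beta(Nx+Ly-z)\,a(y)\,dy,\qquad z\in\R^b .$$
This function is smooth and is supported in an axis-parallel cube of side $2L+1$. The integral in the claim equals $\sum_{z\in\Lambda}\sigma_{z_1}\cdots\sigma_{z_b}w(z)$, where $\Lambda$ is the intersection of that cube with $\{0,\dots,N-1\}^b$. The set $\Lambda$ is a product of intervals with at most $4L$ elements each. By Fourier inversion and Lemma~\ref{lem:rs}, the absolute value of the sum is at most
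$$\sup_\xi\Big|\sum_{z\in\Lambda}\sigma_{z_1}\cdots\sigma_{z_b}e^{i\langle\xi,z\rangle}\Big|\cdot\int_{\R^b}|\widehat w|\ \le\ CL^{b/2}\int_{\R^b}|\widehat w| .$$
Write $\xi=\xi'+tn$ with $\xi'\in n^\perp$, and let $a_n$ be the restriction of $a$ to $n^\perp$. Then $|\widehat w(\xi)|=|\widehat\beta(-\xi)|\,|\widehat{a_n}(L\xi')|$. By smoothness, $|\widehat\beta(-\xi)|\le C_\beta/(1+t^2)$, and $\int_{n^\perp}|\widehat{a_n}|\le C_a$ uniformly in $n$. Hence $\int|\widehat w|\le C_{\beta,a}L^{1-b}$. Since $b/2+1-b=-p$, the claim follows.
\end{proof}

Next, on every hyperplane, we write $V$ as a divergence plus a small error. It is essential that the vector field depends on the normal in a Lipschitz way.

\begin{claim}\label{claim:field}
For every unit vector $n$ there is a smooth field $Y_n:\R^b\to n^\perp$, vanishing outside $Q$, such that
$$|V-\operatorname{div}Y_n|\le C\delta^p,\qquad|Y_n|\le C\delta,\qquad|Y_n-Y_{n'}|\le C\delta\,\angle(n,n') .$$
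\end{claim}

\begin{proof}
Fix a smooth radial function $\rho$, supported in the unit ball of $\R^b$, whose integral over each hyperplane through the origin is $1$. Set
$$Y_n(x)=-\int_0^1\int_{n^\perp}V(x+Ry)\,y\,\rho(y)\,dy\,dR .$$
This field takes values in $n^\perp$ and vanishes outside $Q$. Since $\langle\nabla V(x+Ry),y\rangle$ is the derivative of $V(x+Ry)$ in $R$,
$$\operatorname{div}Y_n(x)=V(x)-\int_{n^\perp}V(x+y)\rho(y)\,dy .$$
Claim~\ref{claim:flat} with $R=1$ gives the first bound. The same claim gives
$$|Y_n|\le C\int_0^1\min\{1,(NR)^{-p}\}\,dR\le C\delta .$$

For the third bound, let $J$ be skew-symmetric with $\|J\|_{\mathrm{op}}\le1$. Since $\rho$ is radial, substituting $e^{tJ}y$ for $y$ shows that
$$\frac{d}{dt}\Big|_{t=0}Y_{e^{tJ}n}(x)=-\int_0^1\int_{n^\perp}\Big(R\,\langle\nabla V(x+Ry),Jy\rangle\,y+V(x+Ry)\,Jy\Big)\rho(y)\,dy\,dR .$$
Expand in coordinates, and apply Claim~\ref{claim:flat} with $\beta$ equal to $\beta_0$ or one of its partial derivatives, and with $a(y)=y_i\rho(y)$ or $y_iy_j\rho(y)$. The derivative has norm at most
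$$C\int_0^1(1+NR)\min\{1,(NR)^{-p}\}\,dR\le C\delta\int_0^\infty(1+L)\min\{1,L^{-p}\}\,dL\le C\delta ,$$
because $p\ge5/2$. This holds for every $n$. Integrating along the planar rotation that takes $n$ to $n'$ proves the claim.
\end{proof}

We now integrate by parts twice. The hyperplanes that define $P_1,\dots,P_k$ cut $\R^b$ into cells, and $\one_A$ is constant on the interior of each cell. Orient each hyperplane by the outer unit normal of its halfspace. Call the $(b-1)$-dimensional faces of the arrangement \emph{walls}. For a wall $S$ with normal $n=n(S)$, let $j_S\in\{0,\pm1\}$ be the value of $\one_A$ on the inner side of $S$ minus its value on the outer side. If $j_S\ne0$, then $S\subseteq\partial P_i$, where $P_i$ is the polytope whose list contains that hyperplane. Since $\partial P_i\cap Q\subseteq\partial(P_i\cap Q)$ and surface area is monotone on convex sets, the walls with $j_S\neq0$ have total area at most $Ck$ inside $Q$.

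Let $Z_n=n_1Y_n$, where $n_1$ is the first coordinate of $n$. The last two bounds of Claim~\ref{claim:field} hold for $Z_n$ as well. The divergence theorem in each cell, followed by the first bound of Claim~\ref{claim:field}, gives
\begin{equation}\label{eq:first}
\int_Au=\delta\sum_Sj_S\int_Sn_1V=\delta\sum_Sj_S\int_S\operatorname{div}Z_{n}+O(k\delta^{1+p}).
\end{equation}
The field $Z_n$ is everywhere orthogonal to $n$, so its divergence equals its divergence within the hyperplane of $S$. We may therefore apply the divergence theorem inside each wall. This turns the last sum into integrals over the $(b-2)$-dimensional faces $T$ of the arrangement.

By genericity, such a face $T$ lies on exactly two of the hyperplanes. Let $n,n'$ be their normals, and let $\alpha=\angle(n,n')$. Let $a_{\pm\pm}$ be the values of $\one_A$ on the four cells around $T$. Here the two signs refer to the two hyperplanes, and a minus sign denotes the inner side. Put
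$$\nu=\frac{n'-n\cos\alpha}{\sin\alpha},\qquad\nu'=\frac{n-n'\cos\alpha}{\sin\alpha},\qquad c_T=a_{--}-a_{+-}-a_{-+}+a_{++}.$$
In the first hyperplane, the two walls adjacent to $T$ have jumps $a_{--}-a_{+-}$ and $a_{-+}-a_{++}$. Their outer unit normals along $T$, within that hyperplane, are $\nu$ and $-\nu$ respectively. The second hyperplane is symmetric. So the total contribution of $T$ to the last sum in (\ref{eq:first}) is
\begin{equation}\label{eq:ridge}
c_T\int_T\big(\langle Z_n,\nu\rangle+\langle Z_{n'},\nu'\rangle\big).
\end{equation}
We have $|\nu+\nu'|=2\sin(\alpha/2)\le\alpha$. Hence the absolute value of the integrand is at most
$$|Z_n-Z_{n'}|+|Z_{n'}|\,|\nu+\nu'|\le C\delta\alpha\,\one_Q .$$

Finally, $|c_T|\le2$. Suppose that $c_T\ne0$. Then each of the two hyperplanes contains a wall adjacent to $T$ with a non-zero jump. Thus $T\subseteq P_i\cap P_j$, where $P_i$ and $P_j$ are the (possibly equal) polytopes whose lists contain the two hyperplanes. All their other constraints are strict on the relative interior of $T$. So $T$ is part of a ridge of $P_i\cap P_j$ with exterior angle $\alpha$. Distinct faces $T$ have disjoint relative interiors. The absolute values of the terms (\ref{eq:ridge}) therefore sum to at most $C\delta\sum_{i\le j}M_Q(P_i\cap P_j)$. Substituting this in (\ref{eq:first}) proves Lemma~\ref{lem:block}.
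\end{proof}

We can now define the hard instance. Let $m=\lfloor d/b\rfloor$, so that $d/24\le m\le d$. Let $\eta=c_0\delta^2u/\gamma_b$, where $c_0>0$ is a small universal constant. For $\theta\in[0,1]$, define
$$q_\theta=\gamma_b+\theta c_0\delta^2u=\gamma_b\,(1+\theta\eta),\qquad g_\theta=q_\theta^{\otimes m}\otimes\gamma_{d-bm},\qquad g=g_1 .$$
The last factor is omitted if $d=bm$. The function $u$ is supported in the unit cube, so (\ref{eq:u}) shows that $\eta$ and its first two derivatives are bounded by $Cc_0$. We fix $c_0$ so small that $|\eta|\le1/2$ and $\|\nabla^2\log(1+\theta\eta)\|_{\mathrm{op}}\le1/2$ for all $\theta$. Since $\int u=0$, each $g_\theta$ is a probability density, and
$$\tfrac12I\preceq-\nabla^2\log g_\theta\preceq\tfrac32I .$$

\begin{lemma}\label{lem:fool}
For every $k\ge1$, we have $\|g-\gamma_d\|_{\B_k}\le Ck^2\delta^4\sqrt d+Ckm\delta^{3+p}$.
\end{lemma}

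\begin{proof}
Every convex set can be approximated by polytopes in measure with respect to $g+\gamma_d$. So it suffices to consider a Boolean combination $A$ of polytopes $P_1,\dots,P_k\subseteq\R^d$. After an arbitrarily small perturbation, we may assume that any three of their defining normals have linearly independent projections onto each of the $m$ blocks.

For a block $l$ and a value $y$ of the remaining coordinates, let $A^{l,y}\subseteq\R^b$ be the corresponding slice of $A$. Let $g_\theta^{-l}(y)$ be the marginal density of the remaining coordinates. (If $d=b$, the slice is $A$ itself, and integrals over $y$ are omitted.) The slices $P_1^{l,y},\dots,P_k^{l,y}$ are generic. By the product rule,
$$\frac{d}{d\theta}g_\theta(A)=c_0\delta^2\sum_{l=1}^m\int\Big(\int_{A^{l,y}}u\Big)g_\theta^{-l}(y)\,dy .$$
We have $q_\theta\ge c$ on $Q$, so $M_Q\le CM_{q_\theta}$. Lemma~\ref{lem:block} now gives
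\begin{equation}\label{eq:deriv}
\Big|\frac{d}{d\theta}g_\theta(A)\Big|\le C\delta^4\sum_{i\le j}\sum_{l=1}^m\int M_{q_\theta}\big((P_i\cap P_j)^{l,y}\big)\,g_\theta^{-l}(y)\,dy+Ckm\delta^{3+p}.
\end{equation}

\begin{claim}\label{claim:slices}
For $P=P_i\cap P_j$, we have
$$\sum_{l=1}^m\int M_{q_\theta}(P^{l,y})\,g_\theta^{-l}(y)\,dy\le M_{g_\theta}(P).$$
\end{claim}

\begin{proof}
By genericity, exactly two constraints are tight on a ridge of $P^{l,y}$. So every such ridge is the slice $F^{l,y}$ of a ridge $F$ of $P$.

Fix $F$. Let $n(t)$, for $0\le t\le\alpha_F$, be the unit-speed arc between the normals of its two facets, and let $v_l(t)\ne0$ be the projection of $n(t)$ onto block $l$. The vectors $n(t)$ and $\dot n(t)$ form an orthonormal basis of the plane normal to $F$. Hence the area $D_l$ of the parallelogram spanned by $v_l(t)$ and $\dot v_l(t)$ does not depend on $t$, and the coarea formula gives
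$$\int\Big(\int_{F^{l,y}}q_\theta\Big)g_\theta^{-l}(y)\,dy=D_l\int_Fg_\theta .$$
The exterior angle $\alpha_{F,l}$ of $P^{l,y}$ at $F^{l,y}$ is the angle between $v_l(0)$ and $v_l(\alpha_F)$. The direction of $v_l(t)$ turns at speed $D_l/|v_l(t)|^2$, and $D_l\le|v_l(t)|\,|\dot v_l(t)|$. Since the blocks are orthogonal,
$$\sum_l\alpha_{F,l}D_l\le\sum_l\int_0^{\alpha_F}\frac{D_l^2}{|v_l(t)|^2}\,dt\le\int_0^{\alpha_F}\sum_l|\dot v_l(t)|^2\,dt\le\alpha_F .$$
Multiplying by $\int_Fg_\theta$ and summing over $F$ proves the claim.
\end{proof}

We bound $M_{g_\theta}(P)$ by Theorem~\ref{thm:curv}. The density $g_\theta$ is a product of at most $m+1$ densities $q$, each in dimension at most $12$. Each of them is at most $3/2$ times a standard Gaussian density and satisfies
$$\frac{|\nabla q|^2}{q^2}+\frac{|\Delta q|}{q}\le C(1+|x|^2).$$
Under $g_\theta$, the variable $|\nabla g_\theta|^2/g_\theta^2$ is the sum of the terms $|\nabla q|^2/q^2$, which have bounded means. The variable $\Delta g_\theta/g_\theta$ is the sum of the independent terms $\Delta q/q$, which have mean $\int\Delta q=0$ and bounded variances. By the Cauchy--Schwarz inequality,
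$$\int|\nabla g_\theta|+\int|\Delta g_\theta|\le C\sqrt d .$$
Thus $M_{g_\theta}(P)\le C\sqrt d$. Combine this with Claim~\ref{claim:slices} and (\ref{eq:deriv}), and integrate over $\theta\in[0,1]$. Since $g_0=\gamma_d$, Lemma~\ref{lem:fool} follows.
\end{proof}

\begin{lemma}\label{lem:far}
There is a universal $c_1>0$ such that $\dtv(g,\gamma_d)^2\ge1-\exp(-c_1m\delta^4)$.
\end{lemma}

\begin{proof}
Under $\gamma_d$, the likelihood ratio is $g/\gamma_d=\prod_{l=1}^m(1+\eta_l)$, where the $\eta_l$ are independent copies of $\eta$. By (\ref{eq:u}), they have mean zero and variance $v=\Theta(\delta^4)$, and $|\eta_l|\le C\sqrt v$. Let $t=mv$ and $\Sigma=\sum_l\eta_l$.

We have $\E\Sigma^2=t$ and $\E\Sigma^4\le Ct^2$, so H\"older's inequality gives $\E|\Sigma|\ge c\sqrt t$. For $t\le1$,
$$\E\,(g/\gamma_d-1-\Sigma)^2=(1+v)^m-1-t\le e^t-1-t\le t^2 .$$
Hence $2\dtv(g,\gamma_d)\ge c\sqrt t-t$. It follows that $\dtv(g,\gamma_d)^2\ge ct\ge1-e^{-ct}$ whenever $t$ is below a small universal constant $t_*$.

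For $t\ge t_*$, we use $\sqrt{1+x}\le1+x/2-x^2/16$, which holds for $|x|\le1/2$. It gives
$$1-\dtv(g,\gamma_d)\le\int\sqrt{g\gamma_d}\le(1-v/16)^m\le e^{-t/16}.$$
The function $-t^{-1}\log\big(1-(1-e^{-t/16})^2\big)$ is positive and continuous on $[t_*,\infty)$, and it tends to $1/16$. So it is bounded below by a positive constant, which proves the lemma in this range too.
\end{proof}

It remains to choose $N$. Let $\tau=c_1^{-1}\log\frac1{1-\eps^2}$. If $\tau>\sqrt m/16$, then the bound in Proposition~\ref{prop:hard} is at least $1$ for large enough $C$, and a distant translate of $\gamma_d$ has all the required properties. Otherwise, take $N=\lfloor(m/\tau)^{1/4}\rfloor\ge1$, so that
$$\tau\le m\delta^4\le16\tau\le\sqrt m .$$
Lemma~\ref{lem:far} gives $\dtv(g,\gamma_d)\ge\eps$. We also have $m\delta^{3+p}\le\delta^4\sqrt m$. Indeed, if $b<12$ then $m=1$, and if $b=12$ then $m\delta^{3+p}=(m\delta^4)\,\delta^4$. Lemma~\ref{lem:fool} therefore gives
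$$\|g-\gamma_d\|_{\B_k}\le Ck^2\delta^4\sqrt d\le\frac{Ck^2\tau}{\sqrt d}.$$
This proves Proposition~\ref{prop:hard}. \qed

\section{Proof of Theorem~\ref{thm:curv}}\label{sec:curv}

We charge the curvature of each ridge to the points outside $P$ whose nearest point lies on that ridge. If $\mu$ decays slowly in the normal direction, these points carry enough mass to pay for it. If $\mu$ decays at rate $a\gg1$, their mass is too small by a factor of $a^2$. We recover this factor, for all values of $a$ at once, by one integration by parts.

Assume that $P$ has non-empty interior. Let $\pi(y)$ be the point of $P$ nearest to $y$, and define
$$r(y)=|y-\pi(y)|,\qquad s(y)=\langle\nabla\phi(y),y-\pi(y)\rangle .$$
For $y\notin P$, let $\lambda(y)=s(y)/r(y)$. This is the derivative of $\phi$ in the direction of $y-\pi(y)$.

\begin{claim}\label{claim:energy}
Let $U=\{y:\ 0<r(y)\le1,\ 0<s(y)<1\}$. Then
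$$\int_U\lambda^2\mu\le\int\big(3|\nabla\mu|+|\Delta\mu|\big).$$
\end{claim}

\begin{proof}
The map $y\mapsto y-\pi(y)$ is continuous and piecewise affine. On each piece, its derivative is an orthogonal projection $\Pi$ whose range contains $y-\pi(y)$. Hence, almost everywhere outside $P$,
$$\langle\nabla s,\nabla\phi\rangle=|\Pi\nabla\phi|^2+\langle\nabla^2\phi\,(y-\pi(y)),\nabla\phi\rangle\ge\lambda^2-2r|\nabla\phi| .$$
Let $\chi(t)=\min\{1,\max\{t,0\}\}$ and $W=\chi(s)\chi(2-r)$. The function $W$ is Lipschitz, has compact support, takes values in $[0,1]$, and vanishes on $P$. Since $r\chi(2-r)\le1$ and $|\nabla r|\le1$, almost everywhere we have
$$\langle\nabla W,\nabla\phi\rangle\ge\lambda^2\one_U-3|\nabla\phi| .$$
On the other hand, $\mu\nabla\phi=-\nabla\mu$, so integration by parts gives
$$\int\langle\nabla W,\nabla\phi\rangle\mu=\int W\Delta\mu\le\int|\Delta\mu| .$$
The claim follows from the last two displays.
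\end{proof}

Consider the pairs $(x,n)$ in which $x$ lies in the relative interior of a ridge $F$, and $n$ lies on the open arc between the normals of its two facets. Give these pairs the product $dx\,dn$ of $(d-2)$-dimensional volume and arc length. Then $M_\mu(P)=\int\mu(x)\,dx\,dn$. For $r>0$, the point of $P$ nearest to $y=x+rn$ is $x$. So the map $(x,n,r)\mapsto y$ is injective, and in these coordinates $dy=r\,dr\,dx\,dn$.

Let $a=\langle\nabla\phi(x),n\rangle$. The bound on $\nabla^2\phi$ gives
$$|\lambda(y)-a|\le2r,\qquad\mu(y)\ge\mu(x)e^{-ar-r^2}.$$
If $a<2$, then
$$\int_0^1\mu(y)\,r\,dr\ge\mu(x)\int_0^1re^{-3r}\,dr\ge\frac{\mu(x)}{40}.$$
If $a\ge2$ and $0<r\le1/(2a)$, then $3a/4\le\lambda(y)\le5a/4$. Consequently $0<s(y)\le5/8$, so that $y\in U$. Also $\mu(y)\ge\mu(x)/e$. Thus
$$\int_0^{1/(2a)}\one_U(y)\lambda(y)^2\mu(y)\,r\,dr\ge\frac{9a^2}{16}\cdot\frac{\mu(x)}{e}\cdot\frac1{8a^2}\ge\frac{\mu(x)}{40}.$$
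Integrating over all pairs $(x,n)$ yields
$$M_\mu(P)\le40\Big(\int\mu+\int_U\lambda^2\mu\Big),$$
and Claim~\ref{claim:energy} gives the first statement of the theorem. The second follows from $\int|\nabla\gamma_d|\le\sqrt d$ and $\int|\Delta\gamma_d|\le\sqrt{2d}$. \qed

\section{Conclusions}\label{sec:concl}

For $d\ge7$, we have determined up to universal constants how small the convex distance between two log-concave distributions can be, given their total variation distance. We have also determined how many convex shells are needed to witness that distance. Two questions remain open.

\begin{itemize}
\item What is the order of the infimum in Theorem~\ref{thm:main} for $2\le d\le6$? Our proof uses the assumption $d\ge7$ in Claim~\ref{claim:field}, which needs averages over flat discs of radius $L\delta$ to decay faster than $L^{-2}$.

\item How many convex sets are needed when arbitrary Boolean operations are allowed? Since $\Sh_k\subseteq\B_{2k}$, Theorem~\ref{thm:shells} places the answer between $\Omega(d^{1/4}/\sqrt\eps)$ and $O(\sqrt d/\eps)$.
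\end{itemize}

\end{document}
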